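# Sensitivity analysis for strongly monotone games with polyhedral constraints: an error bound independent of the number of players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parise and Ozdaglar gave a primal formula for the derivative of the Nash equilibrium of a strongly monotone game with fixed polyhedral strategy sets. Their argument applies only while the active constraints stay the same. We show that, on average, the formula remains accurate across changes of the active set, with no constraint qualification. Along any $C^1$ parameter path, the normalized error of the first-order prediction for steps of size at most $\varepsilon$ is, in root mean square over the base point, at most $12\varepsilon^\theta$ plus a nonlinearity term. That term vanishes for affine operators and straight paths. The exponent $\theta$ is of order $1/(\kappa\log\nu)$, where $\kappa$ is a condition number of the game and $\nu$ bounds the number of faces of a single player's strategy set. Neither the number of players nor the conditioning of the constraints enters. For $\kappa\ge2$ and $\nu\ge64$, we show that this order cannot be improved.

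## I. Introduction

In a network aggregative game (NAG), each player responds to a weighted sum of the strategies of its neighbours. A planner who intervenes in such a game often estimates the effect by linearizing the equilibrium. For games with polyhedral constraints and a strongly monotone operator $F$, Parise and Ozdaglar [1, Theorem 1] obtained the linearization
$$\nabla_y x^\star=-M\,\nabla_yF,$$
where $M$ depends only on $\nabla_xF$ and on the active constraints. They assume linear independence and strict complementarity, so that the active set is locally constant.

In a large game, the region where no player changes its active set can be extremely small. Even solution paths of quadratic programs can have exponentially many kinks [2], [3]. We ask whether the formula is still informative for perturbations whose size does not shrink with the population.

Our first contribution is a positive answer, in the form of a *remainder estimate that does not involve the number $N$ of players* (Theorem 1). It needs neither linear independence nor strict complementarity. Consider an affine operator and a straight path, and suppose that each strategy set has at most $\nu$ faces. Counting kinks bounds the normalized root mean square error by $O(\sqrt{\nu^N\varepsilon})$, which is informative only when $\varepsilon$ is exponentially small in $N$. We obtain
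$$12\,\varepsilon^{\theta},\qquad \theta=\frac1{1000\,\kappa\ln(10\nu)}.$$
Here $\kappa$ can be taken to be the ratio of the Lipschitz and monotonicity constants. If the Jacobian is symmetric and positive definite, the square root of this ratio suffices.

Our second contribution is a *matching lower bound* (Theorem 2). For $\kappa\ge2$ and $\nu\ge64$, the best exponent has order exactly $1/(\kappa\log\nu)$, both for general and for potential games. In particular, no uniform rate survives if the number of faces per player is unrestricted.

The qualitative theory is well developed. Lipschitz continuity, directional differentiability and criteria for differentiability are classical [4]–[7]. Lipschitz continuity was extended to uniform block P-functions in [8]. Bolte, Pauwels and Silveti-Falls [9] justify implicit differentiation almost everywhere along curves, without constraint qualifications, for strongly monotone inclusions with path differentiable data. Stability of Nash and generalized Nash equilibria is studied in [10], [11]. Quantitative results such as [12], [13] bound the size of the response or its decay with graph distance. We are not aware of an earlier bound on the *linearization error* of these games that is $o(\varepsilon)$ uniformly in $N$.

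The proof rests on an inequality for curves that return to faces they have already visited. Its scalar antecedent is the use of intervals between consecutive zeros by Bourdaud and Meyer [14], who showed that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0<s<3/2$. We combine it with the Hardy–Littlewood maximal inequality [15] and with Widman's hole-filling argument [16], applied across scales. The lower bound composes zigzag functions, a device familiar from [17].

Section II presents the model and the main theorem. Section III proves that the exponent has the right order. Section IV treats quadratic network games.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a square matrix, not necessarily symmetric, $M\succeq0$ ($M\succ0$) means $u^\top Mu\ge0$ ($>0$) for all $u\neq0$. The normal cone of a convex set $\mathcal X$ at $x$ is $\mathcal N_{\mathcal X}(x)$. For functions on an interval, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2$ with the uniform probability measure.

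## II. Network aggregative games

### A. The model

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subseteq\mathbb R^n$ to minimize $J^i(x^i,z^i(x),y)$. Here $z^i(x)=\sum_jP_{ij}x^j$, the matrix $P$ is non-negative with zero diagonal, and $y$ ranges over an open set $\mathcal Y\subseteq\mathbb R^d$. We write $\mathcal X=\prod_i\mathcal X^i$ and
$$F(x,y)=[\nabla_{x^i}J^i(x^i,z^i(x),y)^\top]_{i=1}^N .$$
As in [1], the main theorem does not use the aggregative form of the costs.

**Assumption 1 (Constraints).** Each $\mathcal X^i=\{x^i\mid B^ix^i\le b^i,\ H^ix^i=c^i\}$ is nonempty.

The *active set* of a point is the set of inequalities that are tight there. We fix an integer $\nu\ge2$ such that at most $\nu$ different active sets occur on each $\mathcal X^i$. Equivalently, each $\mathcal X^i$ has at most $\nu$ nonempty faces. One can take $\nu=2$ for half-lines and $\nu=3$ for intervals. If each player has at most $m\ge1$ inequalities, one can take $\nu=\min\{2^m,(m+1)^n\}$, because every face is cut out by at most $n$ of them.

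**Assumption 2 (Costs and monotonicity).** Each $J^i$ is convex and differentiable in $x^i$. The operator $F$ is $C^1$ on a neighbourhood of $\mathcal X\times\mathcal Y$, and $F(\cdot,y)$ is strongly monotone on $\mathcal X$ for every $y\in\mathcal Y$.

Let $\mathcal D$ be the linear span of $\mathcal X-\mathcal X$. Strong monotonicity means that, for some $\alpha(y)>0$,
$$u^\top\nabla_xF(x,y)u\ge\alpha(y)\|u\|^2\qquad\forall x\in\mathcal X,\ u\in\mathcal D. \tag{1}$$

### B. Connection with variational inequalities

Under these assumptions, $x\in\mathcal X$ is a Nash equilibrium if and only if
$$-F(x,y)\in\mathcal N_{\mathcal X}(x)=\textstyle\prod_i\mathcal N_{\mathcal X^i}(x^i).$$
A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution. Hence there is a unique equilibrium $x^\star(y)$; see [7, Proposition 1.4.2 and Theorem 2.3.3].

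Let $A$ collect the rows of all equality constraints and of the inequalities active at $x^\star(y)$. These rows may be dependent. Let the columns of $Z$ be an orthonormal basis of $\ker A\subseteq\mathcal D$, and set
$$M(y)=Z\big[Z^\top\nabla_xF(x^\star(y),y)Z\big]^{-1}Z^\top ,$$
with $M(y)=0$ if $\ker A=\{0\}$. By (1), this matrix is well defined and $M(y)\succeq0$.

If $A$ has full row rank and $\nabla_xF\succ0$, then $M$ equals the matrix
$$L-LA^\top[ALA^\top]^{-1}AL,\qquad L=[\nabla_xF]^{-1},$$
of [1]. Indeed, both matrices send $v$ to the unique $u\in\ker A$ with $\nabla_xF\,u-v\in\operatorname{range}A^\top$.

### C. Main sensitivity result

Fix a $C^1$ path $y:[0,1]\to\mathcal Y$. Put $x(t)=x^\star(y(t))$, $M(t)=M(y(t))$, and
$$G(t)=\nabla_xF(x(t),y(t)),\qquad g(t)=\nabla_yF(x(t),y(t))\,\dot y(t).$$
Choose $\alpha>0$ and $\kappa\ge1$ such that, for all $t$ and all $u\in\mathcal D$,
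$$\alpha\|u\|^2\le u^\top G(t)u,\qquad \|G(t)u\|^2\le\alpha\kappa^2\,u^\top G(t)u. \tag{2}$$
Such constants exist by (1) and compactness, since $x^\star$ is continuous by part 1 below. If $\|G(t)\|\le\ell$ for all $t$, with $\ell\ge\alpha$, one can take $\kappa=\ell/\alpha$. If in addition every $G(t)$ is symmetric and positive definite, one can take $\kappa=\sqrt{\ell/\alpha}$.

Define
$$V=\frac1\alpha\max_t\|g(t)\|,\qquad 
\omega(\delta)=\frac1\alpha\max_{|t-s|\le\delta}\Big(V\|G(t)-G(s)\|+\|g(t)-g(s)\|\Big).$$
The number $V$ is the usual bound on the speed of the equilibrium, and it provides our normalization. The modulus $\omega$ tends to zero with $\delta$. It vanishes identically when $F$ and the path are affine.

The error of the primal formula at $t$, per unit step and over all steps of size at most $\varepsilon$, is
$$R_\varepsilon(t)=\sup_{\substack{0<|h|\le\varepsilon\\ t+h\in[0,1]}}\frac{\|x(t+h)-x(t)+h\,M(t)g(t)\|}{|h|}.$$

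**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *The map $x^\star$ is locally Lipschitz. Wherever it is differentiable, and so almost everywhere,*
$$\nabla_yx^\star(y)=-M(y)\,\nabla_yF(x^\star(y),y). \tag{3}$$
*It is differentiable wherever the active set is locally constant, in particular where $A$ has full row rank and strict complementarity holds.*

2. *For every $C^1$ path and every $\varepsilon\in(0,1]$,*
$$\Big(\int_0^1R_\varepsilon(t)^2\,dt\Big)^{1/2}\le 12\,V\varepsilon^{\theta}+6\,\omega(\sqrt\varepsilon),\qquad \theta=\frac1{1000\,\kappa\ln(10\nu)} . \tag{4}$$

Part 1 contains [1, Theorem 1] and belongs to the classical theory [4]–[7]. We include its short proof because we need identity (5) below. Part 2 is the new statement.

*Proof.* **Step 1: the formula.** Fix $\bar y$ and put $\bar x=x^\star(\bar y)$. By (1) and continuity, there are a closed ball $\mathcal B$ centred at $\bar x$ and a neighbourhood $\mathcal U$ of $\bar y$ such that, on $(\mathcal X\cap\mathcal B)\times\mathcal U$, the operator $F$ is Lipschitz and uniformly strongly monotone in $x$. Adding the variational inequalities on $\mathcal X\cap\mathcal B$ for two parameters shows that their solution is Lipschitz in $y$. This solution equals $\bar x$ at $\bar y$. For nearby $y$ it is therefore interior to $\mathcal B$, and by convexity it equals $x^\star(y)$.

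Take $A$ and $Z$ at $\bar y$. Inactive inequalities remain inactive nearby, so
$$Z^\top F(x^\star(y),y)=0\qquad\text{for $y$ near }\bar y.$$
Suppose that $x^\star$ is differentiable at $\bar y$. The left-hand side of each active inequality, evaluated at $x^\star(y)$, is maximal at $\bar y$. Hence $A\nabla_yx^\star(\bar y)=0$. Differentiating the last display now gives (3).

If the active set is locally constant, then $x^\star(y)=\bar x+Z\zeta(y)$ with $Z^\top F(\bar x+Z\zeta(y),y)=0$. The implicit function theorem gives differentiability. Finally, under full row rank the multipliers near $\bar y$ are $-(AA^\top)^{-1}AF(x^\star(y),y)$ and are continuous. Strict complementarity then keeps the active set constant. This proves part 1.

For part 2, divide $F$ by $\alpha$, so that $\alpha=1$. Put $w(t)=-F(x(t),y(t))\in\mathcal N_{\mathcal X}(x(t))$. The curves $x$ and $w$ are Lipschitz. Apply the preceding argument with $t$ as the parameter. For almost every $t$, it gives $\dot x\in\ker A$ and $Z^\top\dot w=0$, and therefore
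$$\dot x=-Mg,\qquad\|\dot x\|\le V,\qquad \dot x^\top\dot w=0 . \tag{5}$$

**Step 2: an inequality for returns to a face.** Fix a player $i$. Let $x_0,\dots,x_K\in\mathcal X^i$ and $w_j\in\mathcal N_{\mathcal X^i}(x_j)$, with increments $u_j=x_j-x_{j-1}$ and $v_j=w_j-w_{j-1}$.

Colour the index $j$ by the active set of $x_j$. Points with a given active set form a convex set. They share one normal cone, and this cone is orthogonal to their differences.

Call the step $j\in\{1,\dots,K\}$ *regular* if both of the following indices exist:

- the first index $j^+\ge j$ with the colour of $j-1$;
- the last index $j^-\le j-1$ with the colour of $j$.

Each colour has one first and one last occurrence, so at most $2\nu$ steps are irregular. For any sequence $f_1,\dots,f_K$, let $f_j^+$ be its average over the window $\{j,\dots,j^+\}$, and let $f_j^-$ be its average over $\{j^-+1,\dots,j\}$. At irregular steps set $f_j^\pm=0$. We claim that
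$$u_j^\top v_j\le(u_j-u_j^+)^\top(v_j-v_j^-)+(u_j-u_j^-)^\top(v_j-v_j^+). \tag{6}$$

At an irregular step, (6) says $u_j^\top v_j\ge0$, which is monotonicity of the normal cone. At a regular step, convexity gives
$$x_{j-1}+u_j^+\in\mathcal X^i,\qquad w_j-v_j^-\in\mathcal N_{\mathcal X^i}(x_j).$$
Hence $(w_j-v_j^-)^\top(u_j^+-u_j)\le0$. Since $w_{j-1}^\top u_j^+=0$, it follows that
$$-w_{j-1}^\top u_j=w_{j-1}^\top(u_j^+-u_j)\le(v_j^--v_j)^\top(u_j^+-u_j).$$
In the same way, $x_j-u_j^-\in\mathcal X^i$, $w_{j-1}+v_j^+\in\mathcal N_{\mathcal X^i}(x_{j-1})$ and $w_j^\top u_j^-=0$. These give
$$w_j^\top u_j=w_j^\top(u_j-u_j^-)\le(v_j-v_j^+)^\top(u_j-u_j^-).$$
Adding the last two displays proves (6).

**Step 3: summing over a grid.** Fix an interval $I\subseteq[0,1]$ and put $\beta=10\nu$. The *cells of level $l$* are the $\beta^l$ equal subintervals of $I$. Let $E_l$ replace a function by its average on each such cell, and put $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. The $\Delta_l$ are mutually orthogonal projections of $L^2(I)$, and their sum is the identity. Define
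$$S_k(f)=\sum_{l=0}^k3^{\,l-k}\|\Delta_lf\|_2^2 .$$
We claim that, for every $k\ge0$,
$$\langle E_k\dot x,E_k\dot w\rangle\le27\sqrt{S_k(\dot x)\,S_k(\dot w)} . \tag{7}$$

Fix $k$ and a player $i$, and apply Step 2 to the values of $x^i$ and $w^i$ at the endpoints of the cells of level $k$. With the colours fixed, $T^\pm f=f-f^\pm$ are linear operators on functions that are constant on these cells. We bound them in two ways.

First, the one-sided Hardy–Littlewood maximal operator has norm at most $2$, both on $\ell^2(\mathbb Z)$ and on $L^2(\mathbb R)$ [15]. This operator assigns to each point the supremum of the averages of $\|f\|$ over windows starting there, or symmetrically over windows ending there. Hence
$$\|T^\pm f\|_2\le3\|f\|_2 .$$

Second, suppose that $f$ takes a constant value $f_C$ on each cell $C$ of a level $l<k$. Put $\Sigma=\sum_C\|f_C\|^2=\beta^l\|f\|_2^2$. Irregular steps contribute at most $2\nu\Sigma$ to $\sum_j\|(T^+f)_j\|^2$.

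Now consider the regular steps $j$ for which $j-1$ has a given colour. Their windows are disjoint. A window contained in one cell $C$ contributes zero. Any other window contributes at most $4\max\|f_C\|^2$, where the maximum is over the cells it meets. Each $C$ meets at most two windows of the latter kind, so each colour contributes at most $8\Sigma$. The argument for $T^-$ is the same, with steps grouped by the colour of $j$. Thus
$$\|T^\pm f\|_2^2\le10\nu\,\beta^{-k}\Sigma=\beta^{1+l-k}\|f\|_2^2 .$$

Since $\beta\ge9$, the two bounds give $\|T^\pm\Delta_lf\|_2\le3^{1+l-k}\|\Delta_lf\|_2$ for all $f\in L^2(I)$ and $0\le l\le k$. By the Cauchy–Schwarz inequality,
$$\|T^\pm E_kf\|_2^2\le9\Big(\sum_{l\le k}3^{\,l-k}\Big)S_k(f)\le\tfrac{27}2S_k(f).$$
Summing (6) over the steps therefore proves (7) for the block $(x^i,w^i)$. Since $S_k$ is additive over blocks, the Cauchy–Schwarz inequality over the players proves (7).

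**Step 4: decay across scales.** Suppose that $I$ has length at most $\delta$, and write $\omega=\omega(\delta)$. We show that
$$\|\dot x-E_k\dot x\|_2^2\le4V^2e^{-k/(120\kappa)}+2\omega^2 . \tag{8}$$

Let $G_0,g_0$ be the values of $G,g$ at a fixed point of $I$. Almost everywhere on $I$,
$$\dot w=-G_0\dot x-g_0+r,\qquad\|r(t)\|\le\omega .$$
Set $a_0=2V^2$ and
$$a_l=\langle G_0\Delta_l\dot x,\Delta_l\dot x\rangle+\|\Delta_lr\|_2^2\qquad(l\ge1).$$
Then, for all $l\ge0$,
$$\|\Delta_l\dot x\|_2^2\le a_l,\qquad\|\Delta_l\dot w\|_2^2\le2\kappa^2a_l . \tag{9}$$
For $l\ge1$ this follows from (2), because $\Delta_l\dot x$ takes values in $\mathcal D$ and $\Delta_l\dot w=-G_0\Delta_l\dot x+\Delta_lr$. For $l=0$, note that (5) gives $\dot x^\top G\dot x=-g^\top\dot x\le V^2$. By (2), $\|G\dot x\|\le\kappa V$, and so $\|\dot w\|\le2\kappa V$.

Put $\sigma_k=\sum_{l\le k}3^{\,l-k}a_l$ and $\tau_k=\sum_{l>k}a_l$. Since $\langle\dot x,\dot w\rangle=0$ by (5),
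$$\begin{aligned}
\langle E_k\dot x,E_k\dot w\rangle&=-\sum_{l>k}\langle\Delta_l\dot x,\Delta_l\dot w\rangle\\
&=\sum_{l>k}\big(\langle G_0\Delta_l\dot x,\Delta_l\dot x\rangle-\langle\Delta_lr,\Delta_l\dot x\rangle\big)\\
&\ge\sum_{l>k}\big(\tfrac12a_l-\|\Delta_lr\|_2^2\big)\ \ge\ \tfrac12\tau_k-\omega^2 .
\end{aligned}$$
By (7) and (9), the left-hand side is at most $27\sqrt2\,\kappa\sigma_k\le39\kappa\sigma_k$. Therefore
$$\tau_k\le78\kappa\sigma_k+2\omega^2 .$$

Let $\Phi_k=\tau_k+\frac13\sigma_k-2\omega^2$. From $\sigma_k=a_k+\frac13\sigma_{k-1}$ we get $\Phi_{k-1}-\Phi_k=\frac23\sigma_k$ for $k\ge1$. Hence
$$\Phi_k\le(78\kappa+\tfrac13)\sigma_k\le118\kappa(\Phi_{k-1}-\Phi_k),$$
that is,
$$\Phi_k\le\frac{118\kappa}{1+118\kappa}\,\Phi_{k-1}.$$

To start the recursion, use $\dot x^\top G_0\dot x=(r-g_0)^\top\dot x\le V^2+\omega V$. It gives
$$\sum_{l\ge0}a_l\le3V^2+\omega V+\omega^2\le4V^2+2\omega^2 .$$
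So $\Phi_0\le4V^2$, and consequently $\Phi_k\le4V^2e^{-k/(120\kappa)}$. Since $\|\dot x-E_k\dot x\|_2^2\le\tau_k\le\Phi_k+2\omega^2$, we obtain (8).

**Step 5: the remainder.** Divide $[0,1]$ into $\lceil\varepsilon^{-1/2}\rceil$ equal intervals. Let $k\ge0$ be the largest integer with $\beta^k\le\varepsilon^{-1/4}$. Let $\bar u$ be the step function that equals $E_k\dot x$ on each of these intervals, and put $f(t)=\|\dot x(t)-\bar u(t)\|$.

We have $k+1>\ln(1/\varepsilon)/(4\ln\beta)$. Averaging (8) over the intervals therefore gives, on $[0,1]$,
$$\|f\|_2\le2e^{1/240}\,V\varepsilon^\theta+\sqrt2\,\omega(\sqrt\varepsilon).$$

There are at most $2\varepsilon^{-3/4}$ cells of level $k$ in total. The points within distance $\varepsilon$ of an endpoint of their cell thus form a set of measure at most $4\varepsilon^{1/4}$. On this set we use $R_\varepsilon\le2V$.

At any other $t$, the function $\bar u$ is constant on $[t-\varepsilon,t+\varepsilon]$. For almost every such $t$, (5) gives
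$$R_\varepsilon(t)\le f(t)+\sup_{0<|h|\le\varepsilon}\frac1h\int_t^{t+h}f(s)\,ds .$$
The two one-sided maximal inequalities now yield
$$\|R_\varepsilon\|_2\le(1+2\sqrt2)\|f\|_2+4V\varepsilon^{1/8}\le12V\varepsilon^\theta+6\,\omega(\sqrt\varepsilon).\qquad\blacksquare$$

**Remark 1 (Pointwise form).** Some averaging over $t$ is unavoidable, as one sees near the kink of $x(t)=\max\{t-\frac12,0\}$. However, a single exceptional set can serve for all step sizes. Suppose that $\omega(\delta)\le\Omega\delta$ for all $\delta$, and put $C(t)=\sum_{j\ge0}2^{(j+1)\theta/2}R_{2^{-j}}(t)$. Then
$$\|x(t+h)-x(t)+hM(t)g(t)\|\le C(t)\,|h|^{1+\theta/2}$$
for all admissible $h\neq0$. Summing (4) gives $\|C\|_2\le40(V+\Omega)/\theta$. By Chebyshev's inequality, for any $\eta>0$ we have $C(t)\le40(V+\Omega)/(\theta\sqrt\eta)$ outside a set of measure at most $\eta$.

## III. Optimality of the exponent

We construct a chain of players in which each player multiplies the number of kinks by $m$, while the speed of the response decreases only by a factor $1-O(1/\kappa)$.

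**Theorem 2.** *Let $\kappa\ge2$, let $m\ge2$ be an integer, and let $\varepsilon\in(0,\frac12]$. There is a game with quadratic costs, an affine operator and a scalar parameter that has the following properties. Each strategy set is given by $m+1$ inequalities in $\mathbb R^3$. Assumptions 1 and 2 hold, and (2) holds with $\alpha=1$. Along the path $y(t)=t$ we have $V>0$, $\omega=0$ and*
$$\|R_\varepsilon\|_2\ge\tfrac1{12}\,V\,\varepsilon^{8/(\kappa\ln m)} . \tag{10}$$
*The Jacobian $G\succ0$ can be chosen either (a) with $\|G\|=\kappa$, or (b) symmetric with $\|G\|=\kappa^2$.*

For strategy sets of this kind one can take $\nu=(m+2)^3$, and then $10\nu\le m^{10}$. Consider all games with such sets and an affine operator satisfying (2), with any number of players, and all straight paths with $V>0$. Theorems 1 and 2 give
$$\tfrac1{12}\,\varepsilon^{8/(\kappa\ln m)}\ \le\ \sup\frac{\|R_\varepsilon\|_2}{V}\ \le\ 12\,\varepsilon^{1/(10^4\kappa\ln m)} .$$
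For a prescribed $\nu\ge64$, the choice $m=\lfloor\nu^{1/3}\rfloor-2$ shows that the best exponent has order $1/(\kappa\log\nu)$. Letting $m\to\infty$ shows that no rate is uniform over all polyhedra.

*Proof.* **The operator.** In cases (a) and (b), respectively, put
$$\Gamma=\begin{bmatrix}1&\sqrt{\kappa^2-1}\\-\sqrt{\kappa^2-1}&1\end{bmatrix},\qquad\gamma=\sqrt{\frac{\kappa-1}{\kappa+1}},$$
$$\Gamma=\frac12\begin{bmatrix}1+\kappa^2&1-\kappa^2\\1-\kappa^2&1+\kappa^2\end{bmatrix},\qquad\gamma=\frac{\kappa-1}{\kappa+1}.$$
In both cases,
$$\Gamma\begin{bmatrix}1\\\gamma\end{bmatrix}=\kappa\begin{bmatrix}1\\-\gamma\end{bmatrix},\qquad1-\gamma^2\le\frac4\kappa,\qquad\ln\frac1\gamma\le\frac4\kappa . \tag{11}$$

There are $N\ge2$ players, with strategies $x^i=(q_i,p_i,r_i)$. For $\eta>0$, define the components of $F$ by
$$F_{q_1}=q_1-2\gamma\sqrt\kappa\,y,\qquad
\begin{bmatrix}F_{p_i}\\F_{q_{i+1}}\end{bmatrix}=\Gamma\begin{bmatrix}p_i\\q_{i+1}\end{bmatrix}\quad(i<N),$$
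$$F_{p_N}=\kappa p_N,\qquad F_{r_i}=r_i+\frac1\eta .$$
Each player's own block of the Jacobian is diagonal with positive entries. So $F$ is the operator of a game whose costs are quadratic and strongly convex in the player's own strategy.

After a permutation of coordinates, $G$ is block diagonal with blocks $1$, $\kappa$ and $\Gamma$. In case (a), $u^\top\Gamma u=\|u\|^2$ and $\|\Gamma u\|=\kappa\|u\|$. In case (b), $\Gamma$ is symmetric with eigenvalues $1$ and $\kappa^2$. This proves (2) and the assertions about $G$. Moreover, $V=2\gamma\sqrt\kappa$.

**The constraints.** Let $f_i(t)=\operatorname{dist}(t,2m^{-i}\mathbb Z)$. Then $f_0(t)=t$ on $[0,1]$. Also $f_i\circ f_{i-1}=f_i$, because $f_i$ is even and $2m^{1-i}$ is one of its periods. For $i\ge1$, define
$$\phi_i(q,p)=\max_{0\le s\le m^{1-i}}\Big\{sq-f_i(s)p-\tfrac12\big(s^2-f_i(s)^2\big)\Big\}.$$
On this range $f_i$ has $m$ linear pieces, each of slope $\pm1$. On each piece, the expression in braces is affine in $s$. Hence $\phi_i$ is the maximum of $m+1$ affine functions.

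At $(q,p)=(s_0,f_i(s_0))$, the expression at $s_0$ exceeds the expression at $s$ by
$$\tfrac12(s_0-s)^2-\tfrac12\big(f_i(s_0)-f_i(s)\big)^2\ge0 .$$
Taking $s_0=f_{i-1}(t)$, we obtain
$$\big(f_{i-1}(t),-f_i(t)\big)\in\partial\phi_i\big(f_{i-1}(t),f_i(t)\big). \tag{12}$$

Put $\rho_1=\gamma\sqrt\kappa$ and $\rho_i=\gamma^i$ for $i\ge2$. Define
$$\psi_i(q,p)=\kappa\gamma^{2i}\phi_i(q/\rho_i,\,p/\gamma^i),\qquad \mathcal X^i=\{(q,p,r)\mid r\ge\eta\,\psi_i(q,p)\}.$$

**The equilibrium.** Consider the feasible curve $\hat x(t)$ with
$$\hat q_i=\rho_if_{i-1}(t),\qquad\hat p_i=\gamma^if_i(t),\qquad\hat r_i=\eta\,\psi_i(\hat q_i,\hat p_i).$$
By (11) and (12), at $(\hat x(t),t)$ we have
$$-(F_{q_i},F_{p_i})=\big(\kappa\gamma^{2i}\rho_i^{-1}f_{i-1}(t),\,-\kappa\gamma^if_i(t)\big)\in\partial\psi_i(\hat q_i,\hat p_i).$$
Let $\hat F$ be obtained from $F(\hat x(t),t)$ by replacing each $F_{r_i}$ with $1/\eta$. The last inclusion says that $-\hat F\in\mathcal N_{\mathcal X}(\hat x(t))$. By strong monotonicity,
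$$\|x(t)-\hat x(t)\|\le\|F(\hat x(t),t)-\hat F\|=\big\|[\hat r_i]_{i=1}^N\big\| .$$
For fixed $N$, the right-hand side tends to zero with $\eta$, uniformly in $t$. In particular, $p_i(t)\to\gamma^if_i(t)$ uniformly.

**The error.** Let $k\ge1$ be the least integer with $h:=2m^{-k}\le\varepsilon$. For $0<h'<h$ and $t\in[0,1-h]$, the triangle inequality gives
$$2R_\varepsilon(t)\ge\Big\|\frac{x(t+h)-x(t)}h-\frac{x(t+h')-x(t)}{h'}\Big\| .$$
For $i\ge k$, the number $h$ is a period of $f_i$, whereas the right derivative of $f_i$ is $\pm1$. Keep only the coordinates $p_k,\dots,p_N$, square and integrate. Letting first $\eta\to0$ and then $h'\to0$ yields
$$\liminf_{\eta\to0}\|R_\varepsilon\|_2^2\ge\frac{1-h}4\sum_{i=k}^N\gamma^{2i}\ge\frac18\sum_{i=k}^N\gamma^{2i}.$$
As $N\to\infty$, the right-hand side tends to
$$\frac{\gamma^{2k}}{8(1-\gamma^2)}\ge\frac{V^2}{128}\,\gamma^{2(k-1)} .$$
By minimality of $k$, we have $m^{k-1}<2/\varepsilon\le\varepsilon^{-2}$. So (11) gives $\gamma^{k-1}\ge\varepsilon^{8/(\kappa\ln m)}$. Since $128<12^2$, choosing $N$ large and then $\eta$ small proves (10). $\blacksquare$

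**Remark 2.** These games can be written as NAGs on the unweighted path, with $n=6$. Player $i$ stores its variables in the first three coordinates if $i\equiv0,1\pmod4$, and in the last three otherwise. Equality constraints fix the remaining coordinates at zero. The aggregate $x^{i-1}+x^{i+1}$ then determines the strategies of both neighbours. Condition (2) and the quantities $\nu$, $V$ and $R_\varepsilon$ are unaffected.

## IV. Quadratic network games

Consider the costs
$$J^i(x^i,z^i(x),y)=\tfrac12\|x^i\|^2+\big(\chi z^i(x)-y^i\big)^\top x^i ,$$
where $\chi\in\mathbb R$ measures the strength of the interaction. The polyhedra $\mathcal X^i$ may encode sign restrictions, budgets across activities, or the intervention studied in [1] that freezes selected players. We allow a shock that reaches the whole population:
$$y(t)=\bar y+ts,\qquad\|s^i\|\le1\ \text{ for all }i .$$

**Corollary 1.** *Suppose that Assumption 1 and one of the following conditions hold.*

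- *(a) $\alpha:=1-|\chi|\,\|P\|>0$. In this case put $\kappa=\sqrt{2/\alpha}$.*
- *(b) $P=P^\top$, $\chi>0$ and $\alpha:=1-\chi|\lambda_{\min}(P)|>0$. In this case put $\kappa=\sqrt{(1+\chi\|P\|)/\alpha}$.*

*Then, with $\theta$ as in (4), every $h\in(0,1]$ satisfies*
$$\int_0^{1-h}\frac1N\sum_{i=1}^N\big\|x^i(t+h)-x^i(t)-h\,[M(t)s]^i\big\|^2dt\le\frac{144}{\alpha^2}\,h^{2+2\theta}.$$

*Proof.* Here $G=I+W$ with $W=\chi P\otimes I_n$, and $g=-s$. Thus $\omega=0$ and $V\le\sqrt N/\alpha$. The first inequality in (2) holds in both cases, so Assumption 2 is satisfied. In case (a),
$$\|Gu\|^2=2u^\top Gu-\|u\|^2+\|Wu\|^2\le2u^\top Gu .$$
In case (b), $G$ is symmetric and positive definite with norm at most $1+\chi\|P\|$. So (2) holds with the stated $\kappa$. Apply (4) with $\varepsilon=h$. $\blacksquare$

Conditions (a) and (b) are the two network conditions of [1, Theorem 2] for these costs. The second is familiar from games of strategic substitutes [18].

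Consider a sequence of growing networks in which $1/\alpha$, $\kappa$ and $\nu$ stay bounded. A shock of fixed size $h$ per player may change the active sets of a positive fraction of the population. The corollary shows that the root mean square prediction error per player is nevertheless $O(h^{1+\theta})$, uniformly along the sequence.

## V. Conclusion

For strongly monotone games with fixed polyhedral strategy sets, changes of the active set contribute only a power-law error to the primal sensitivity formula, on average along a parameter path. The exponent is governed by the conditioning of the game and by the number of faces of one player's strategy set. For $\kappa\ge2$ and $\nu\ge64$, its order $1/(\kappa\log\nu)$ is optimal.

Two limitations remain. The numerical constant in $\theta$ has not been optimized, and it is too conservative for practical certification. For nonlinear costs, the term $\omega$ must be estimated from the model, and the bound is uniform over a family of games only when $V$ and $\omega$ are controlled uniformly as well. Finding the exact exponent, even for non-negativity constraints, is a natural next step.
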